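# An Elementary Proof and a Correction of the Gaussian Likelihood Approximation for Network Information Spreading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider real-valued messages that spread along an independent cascade in which the infectors of each vertex are hidden. The main theorem of Magner (2022) states that, on Erdős–Rényi graphs, a Gaussian expression approximates the log likelihood with vanishing relative error. Its proof uses a local central limit theorem. That paper treats two unequal expressions as the log likelihood, and we settle the statement for both. For the expression used in its proof, we obtain the bound from a change of variables and the inequalities of Markov and Chebyshev, whenever the average degree diverges. We assume a compact parameter set and an integrability condition, and we show that neither can simply be deleted. For the exact log likelihood, the statement is false because of a missing normalizing factor. We prove a corrected version, again without a central limit theorem.

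**Keywords:** maximum likelihood, independent cascade, Gaussian approximation, random graphs

## 1. Introduction

A process spreading through a network often carries a message, such as an opinion, that changes as it travels. In the model of Magner (2022), a newly infected vertex draws its message from a distribution whose mean combines a common bias with the messages of its infectors. An observer sees infection times and messages but not infectors. A vertex with $k$ active neighbors therefore contributes a mixture of up to $2^k$ densities to the likelihood.

**The approximation theorem** We prefix the numbers of statements and equations from Magner (2022) with M. The main result there, Theorem M5, replaces each mixture by a Gaussian integral. It asserts that the resulting function $\hat{\mathcal L}$ satisfies

$$\left\|\frac{\mathcal L-\hat{\mathcal L}}{\mathcal L}\right\|_\infty=o(1)\quad\text{with probability }1-o(1) \tag{1}$$

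on $G(n,p)$ with $p>\kappa\log n/n$ and $\kappa>1$. Our aim is an elementary proof.

**Challenges inherent in the statement** Any proof has to deal with two points.

- The symbol $\mathcal L$ has two meanings. In (M10)–(M12) it is the *exact* log likelihood. The proof starts instead from (M44), which integrates point probabilities of a discrete variable against Lebesgue measure. Taken literally, those integrals are zero. Equation (M21) identifies each point probability with the probability of a short interval, and the local limit theorem is applied to that interval. We call the resulting expression the *window* log likelihood.
- A large degree does not guarantee many active neighbors. With $p=1/2$ and one initial vertex, a constant fraction of all vertices have exactly one. No limit theorem applies to their terms.

### 1.1. Prior work/State of the art

The only earlier argument for (1) that we know is the original one. It checks the hypotheses of the non-lattice local limit theorem of Mineka and Silverman (1970) and applies that theorem at every vertex. The message model and $\hat{\mathcal L}$ are due to Magner (2022), as is the suggestion to treat vertices with few active neighbors separately. The cascade model is that of Kempe et al. (2003).

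**Approximate likelihoods** Ogden (2017) and Griebel et al. (2019) give general conditions under which an approximate likelihood supports valid inference. We pass from densities to their logarithms through a lower bound, as in Theorem 7 of the latter paper. Our integrability condition is an envelope condition of the kind used by Wald (1949).

**Generations in random graphs** Exposing a random graph one generation at a time is a standard technique (Bollobás, 2001). Blondel et al. (2007) describe how almost all vertices fall into at most two consecutive breadth-first layers. The same phenomenon underlies Lemma 10. Our proofs use no result from any of these works.

### 1.2. Our contributions

We prove (1) for the window log likelihood, with $\hat{\mathcal L}$ unchanged and with the density hypothesis weakened to $np\to\infty$. The idea is that, at a vertex with $k$ active neighbors, both integrals carry the same factor of size $O(1/k)$. The remaining factors have logarithms of bounded mean, so the common factor dominates both sums. No comparison of distributions is needed.

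The exact log likelihood does not contain this factor. **With that meaning of $\mathcal L$, Theorem M5 is false.** We prove this, and we show that removing the factor gives an approximation with error $o(1)$ at each vertex that has many active neighbors. Remark 3 lists the differences between our hypotheses and the printed ones.

### 1.3. Organization of the paper

Section 2 contains the model and the results. Section 3 concludes, Section 4 collects notation, and Section 5 contains the proofs.

## 2. Main results

### 2.1. Problem statement and notation

Let $G$ be a graph on $[n]$. The parameters in the next two definitions are fixed before $G$ is drawn.

**Definition 1 (Independent cascade model)** *A nonempty set $S_0\subsetneq[n]$ is infected at time $0$. At step $t+1$, each $w\in S_t$ transmits to each uninfected neighbor $v$ with probability $p_{net}(w,v)$, and each uninfected vertex is infected externally with probability $p_{ext}$. All these trials are independent. The newly infected vertices form $S_{t+1}$. For $v\in S_{t+1}$, the set $\mathcal{NA}(v)$ of active neighbors consists of its neighbors in $S_t$. Its infectors are those that transmitted to it.*

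**Definition 2 (Message model)** *Feature vectors $\boldsymbol f^{(v)}$ define weights $c_{wv}=|\boldsymbol f^{(w)T}\boldsymbol f^{(v)}|$. For $0<z<1$, let $\mathcal D(z)$ be a distribution with support $[0,1]$, mean $z$ and jointly measurable density $p_{\mathcal D}(x\mid z)$. Under the parameter $\theta=(a,b)$, a vertex $v$ with a nonempty set $\mathcal I(v)$ of infectors draws*

$$M_v\sim\mathcal D\left(ab+(1-a)\frac{\sum_{w\in\mathcal I(v)}c_{wv}M_w}{\sum_{w\in\mathcal I(v)}c_{wv}}\right).$$

*An infected vertex without infectors draws $M_v$ uniformly from $[0,1]$.*

Write $k_v=|\mathcal{NA}(v)|$ and $n'=n-|S_0|$. Let $V$ be the set of infected vertices outside $S_0$ with $k_v\ge1$, so that $|V|\le n'$. All other infected vertices have uniform messages and contribute zero to the log likelihood.

Fix an arbitrarily small constant $\gamma\in(0,1/2)$, and put $\eta=\gamma^2/2$ and $J=[\eta,1-\eta]$. Our standing assumptions are as follows.

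- **(A1)** All weights satisfy $c_{wv}\ge\gamma$.
- **(A2)** We have $\gamma\le p_{net}(w,v)\le1-\gamma$ for all $w,v$, and $p_{ext}\le1-\gamma$.
- **(A3)** The true parameter lies in $\Theta=[\gamma,1-\gamma]^2$, and $\|\cdot\|_\infty$ is the supremum over $\Theta$.
- **(A4)** There are functions $H,h:(0,1)\to[1,\infty)$, independent of $n$, with $\int_0^1Hh\,dx<\infty$ and
$$p_{\mathcal D}(x\mid z)\le e^{H(x)}\quad(0<z<1),\qquad e^{-H(x)}\le p_{\mathcal D}(x\mid z)\le h(x)\quad(z\in J).$$

**Remark 3 (Comparison with the original hypotheses)** *Assumption (A1) is the feature hypothesis of Theorem M5. The bounds on $p_{net}$ are invoked in its proof. The bound on $p_{ext}$ is ours and admits every fixed $p_{ext}<1$. Assumption (A3) reads the exclusion of $a,b\in\{0,1\}$ as asking for uniformity on each compact subset of $(0,1)^2$.*

*Assumption (A4) is not in the original, which takes the order of magnitude of its integrals for granted. It holds, for example, for $\mathrm{Beta}(\nu z,\nu(1-z))$ with any $\nu>0$: take $H=-C\log(x(1-x))$ and $h=C(x(1-x))^{\alpha-1}$ with $C$ large and $\alpha>0$ small. Proposition 8 shows that neither compactness nor (A4) can simply be deleted.*

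### 2.2. Main theoretical results

**The three log likelihoods** Hold the observations fixed. For $v\in V$, take independent variables $B_w\sim\mathrm{Bernoulli}(p_{net}(w,v))$, indexed by $w\in\mathcal{NA}(v)$, and define

$$\rho_v=\sum_wc_{wv}M_wB_w,\qquad Z_v=\sum_wc_{wv}\,p_{net}(w,v),\qquad \Delta_v=\min_w\,(1-p_{net}(w,v))M_w.$$

Let $\mu_v$ and $\sigma_v^2$ be the mean and variance of $\rho_v$, and set $y_v(z)=Z_v(z-ab)/(1-a)$. Let $p_{M_v}$ be the density of $M_v$ under $\theta$, given $G$, the infection sequence $S$ and the earlier messages. The exact, window and Gaussian terms are

$$\ell_v(\theta)=\log p_{M_v}(M_v),$$

$$\ell^{win}_v(\theta)=\log\int_0^1\Pr\big[y_v(z)\le\rho_v<y_v(z)+\Delta_v\big]\,p_{\mathcal D}(M_v\mid z)\,dz, \tag{2}$$

$$\hat\ell_v(\theta)=\log\int_0^1\frac{\Delta_v}{\sigma_v}\,\phi\left(\frac{y_v(z)-\mu_v+\Delta_v/2}{\sigma_v}\right)p_{\mathcal D}(M_v\mid z)\,dz, \tag{3}$$

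where $\phi$ is the standard normal density. Denote their sums over $V$ by $\mathcal L$, $\mathcal L_{win}$ and $\hat{\mathcal L}$. Then $\mathcal L$ is (M10), $\mathcal L_{win}$ is (M44) read through (M21), and $\hat{\mathcal L}$ is (M23). The left endpoint of the interval is missing from the printed (M21), and we have supplied it from Theorem M10.

Our first result is Theorem M5 for the expression used in its proof.

**Theorem 4 (Approximation of the window log likelihood)** *Let $G\sim G(n,p)$ with $np\to\infty$. With probability $1-o(1)$,*

$$\left\|\frac{\mathcal L_{win}-\hat{\mathcal L}}{\mathcal L_{win}}\right\|_\infty=o(1).$$

The same estimates refute the other reading.

**Theorem 5 (Failure for the exact log likelihood)** *Under the hypotheses of Theorem 4,*

$$\inf_{\theta\in\Theta}\frac{|\mathcal L(\theta)-\hat{\mathcal L}(\theta)|}{|\mathcal L(\theta)|+n'}\to\infty\quad\text{in probability}.$$

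**Correcting the approximation** Both theorems are explained by the quantity

$$\lambda_v(\theta)=\log\frac{Z_v}{(1-a)\Delta_v}.$$

It depends on $a$, so it cannot be ignored even when maximizing. The next result shows that it is the only discrepancy that survives as $k_v$ grows. It also recovers the termwise agreement of (2) and (3), for which the local limit theorem was originally used.

**Theorem 6 (Termwise approximation)** *Let $G$ be any graph. Suppose in addition that all $c_{wv}\le1/\gamma$ and that $p_{\mathcal D}(x\mid z)$ is continuous in $z\in J$ for each $x$. There is a sequence $\varepsilon(k)\downarrow0$, depending only on $\gamma$ and $\mathcal D$, such that for every $v\in V$,*

$$\mathbb E\Big[\,\|\ell_v-(\hat\ell_v+\lambda_v)\|_\infty+\|\ell_v^{win}-\hat\ell_v\|_\infty\ \Big|\ G,S\Big]\le\varepsilon(k_v).$$

**Corollary 7 (Approximation of the exact log likelihood)** *Under the hypotheses of Theorem 6, let $K=K(n)\to\infty$ and*

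$$\mathcal L_K=\sum_{v\in V:\,k_v\le K}\ell_v+\sum_{v\in V:\,k_v>K}(\hat\ell_v+\lambda_v).$$

*Then $\|\mathcal L-\mathcal L_K\|_\infty\le o(1)\,|V|$ with probability $1-o(1)$. If integrals and density evaluations have unit cost, then $\mathcal L_K(\theta)$ can be computed in time $O(|E(G)|+2^Kn)$.*

For $K=\log_2\log n$, this time is $O(|E(G)|)$ with high probability on the graphs of Theorem M5. A maximizer of $\mathcal L_K$ maximizes $\mathcal L$ to within $o(|V|)$. The relative bound (1) holds for $\mathcal L_K$ on any set of parameters where $|\mathcal L|=\Omega(|V|)$. We do not claim this lower bound on all of $\Theta$, since log densities of opposite signs can cancel.

Our last result concerns the hypotheses of Theorem 4.

**Proposition 8 (Compactness and an assumption on $\mathcal D$ are needed)**

1. *There is a family satisfying (A4) for which the supremum of $|(\mathcal L_{win}-\hat{\mathcal L})/\mathcal L_{win}|$ over $(0,1)^2$ is almost surely at least $1$ whenever $V\ne\emptyset$.*
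2. *There is an instance satisfying every hypothesis of Theorem 4 except (A4), and a point of $\Theta$, at which $\mathcal L_{win}=-\infty$ and $\hat{\mathcal L}$ is finite with probability $1-o(1)$.*

## 3. Conclusions and future work

The relative error bound for the window log likelihood holds because the two expressions share a dominant term. For estimation that term must be removed, and concentration of a weighted average then suffices. Local information about this average is unnecessary because it enters the likelihood only through $p_{\mathcal D}$. We have not studied whether $(a,b)$ can be estimated consistently from one cascade, or whether the corrected estimator has the same limiting distribution as the exact one. The score conditions of Ogden (2017) offer a possible approach to the second question.

## 4. Glossary of notation

1. $S_t$, $W_t$ – The vertices infected at step $t$, and those still uninfected after it.
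2. $k_v$ – The number of active neighbors of $v$.
3. $V$ – The infected vertices outside $S_0$ with $k_v\ge1$.
4. $n'$ – The number of vertices outside $S_0$.
5. $\rho_v,\mu_v,\sigma_v^2$ – The randomly thinned sum of weighted messages, its mean and its variance.
6. $Z_v,\Delta_v$ – The expected total weight and the window width.
7. $\lambda_v$ – The logarithm of the normalizing factor $Z_v/((1-a)\Delta_v)$.
8. $\mathcal L,\mathcal L_{win},\hat{\mathcal L},\mathcal L_K$ – The exact, window, Gaussian and corrected log likelihoods.
9. $H,h$ – The envelopes in (A4).

## 5. Proofs

When working at a single vertex $v$, we drop it from subscripts. Almost surely all messages lie in $(0,1)$, so

$$0<\Delta\le1,\qquad Z\ge\gamma^2k,\qquad m:=\mu/Z\in[0,1]. \tag{4}$$

### 5.1. Proof of the main approximation theorem, Theorem 4

The first lemma extracts the common term, and the second shows that it dominates.

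**Lemma 9 (The common term)** *There is a constant $C_0=C_0(\gamma)$ such that, for all $v\in V$ and $\theta\in\Theta$, both $|\ell_v^{win}+\lambda_v|$ and $|\hat\ell_v+\lambda_v|$ are at most $H(M_v)+C_0$.*

**Proof** Hold the observations fixed. Let $g(y)=p_{\mathcal D}(M_v\mid ab+(1-a)y)$, taken to be zero when $ab+(1-a)y\notin(0,1)$. Let $U$ be uniform on $[0,1]$ and $\xi$ standard normal, both independent of $\rho$. The variables

$$X^{win}=\frac{\rho-U\Delta}{Z},\qquad \hat X=\frac{\mu+\sigma\xi-\Delta/2}{Z}$$

have densities $\frac Z\Delta\Pr[Zy\le\rho<Zy+\Delta]$ and $\frac Z\sigma\phi\big((Zy-\mu+\Delta/2)/\sigma\big)$. Substituting $z=ab+(1-a)y$ in (2) and (3) therefore gives

$$\ell_v^{win}+\lambda_v=\log\mathbb E\,g(X^{win}),\qquad \hat\ell_v+\lambda_v=\log\mathbb E\,g(\hat X). \tag{5}$$

If $y\in I:=[-\eta,1+\eta]$, then $ab+(1-a)y\in J$. By (A4), every random variable $X$ satisfies

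$$\Pr[X\in I]\,e^{-H(M_v)}\le\mathbb E\,g(X)\le e^{H(M_v)}. \tag{6}$$

It remains to bound $\Pr[X\in I]$ from below in the two cases.

We have $X^{win}\in I$ when $\rho/Z\le1+\eta$ and $U\le\gamma^2\eta$. By (4), Markov's inequality and independence, this has probability at least $\gamma^2\eta^2/(1+\eta)$.

For $\hat X$, note that $\gamma^2\Delta\le\sigma\le\sum_wc_w\le Z/\gamma$, where the first inequality comes from any one summand of the variance. Thus $|\hat X-m|\le\eta$ when $\xi$ is within $\gamma\eta$ of the point $\Delta/(2\sigma)\in[0,\gamma^{-2}]$. This has probability at least $2\gamma\eta\,\phi(\gamma^{-2}+1)$. ■

**Lemma 10 (Growth of active neighborhoods)** *If $G\sim G(n,p)$ and $np\to\infty$, then $\frac1{n'}\sum_{v\in V}\log k_v\to\infty$ in probability.*

**Proof** Reveal the edges between $S_t$ and the uninfected set $W_t$ only at step $t+1$. Given the past, each $w\in S_t$ is then an infector of each $v\in W_t$ independently, with probability between $\gamma p$ and $(1-\gamma)p$. We use Chebyshev's inequality in the following form: a sum of independent indicators with mean at least $s$ is below $s/2$ with probability at most $4/s$.

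Fix $K>8/\gamma$, put $\beta=\gamma^{K+1}$, and let $n$ be large. Let $T$ be the first time at which $p|S_T|\ge K$.

Suppose that $t<T$ and that the generations have at least doubled at each step so far. Then $|S_t|\ge2^t$, and at most $2|S_t|<2K/p\le n/2$ vertices are infected. Put $u=p|S_t|<K$. A vertex of $W_t$ joins $S_{t+1}$ with probability at least $1-e^{-\gamma u}\ge\gamma ue^{-\gamma K}\ge\beta u$. It stays uninfected with probability at least $\gamma(1-(1-\gamma)p)^{|S_t|}\ge\gamma^{1+u}\ge\beta$, by convexity of $p\mapsto\gamma^p$. Hence

$$|S_{t+1}|\ge\beta nu/4\ge2|S_t|\qquad\text{and}\qquad|W_{t+1}|\ge\beta n/4,$$

except with probability at most $\frac8{\beta nu}+\frac8{\beta n}\le\frac{8(K+1)}{\beta np\,2^t}$. These bounds sum to $o(1)$. So with probability $1-o(1)$, the time $T$ is finite and either $T=0$ or

$$|S_T|+|W_T|\ge n/2\qquad\text{and}\qquad|W_T|\ge\beta n/4.$$

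Condition on such a history, and put $r=\gamma p|S_T|/2\ge\gamma K/2$. Then

$$|W_T|\log r\ge\frac{n'}4\log\frac{\gamma K}2 .$$

This is immediate if $|W_T|\ge n'/4$, which covers $T=0$. Otherwise $|S_T|\ge n/4$, so $r\ge\gamma np/8\to\infty$ while $|W_T|\ge\beta n/4$.

Each vertex of $W_T$ has fewer than $r$ infectors at step $T+1$ with probability at most $4/(\gamma K)$. By Markov's inequality, at least half of these vertices lie in $V$ and have $k_v\ge r$, except with probability $8/(\gamma K)$. Thus $\sum_{v\in V}\log k_v\ge\frac{n'}8\log\frac{\gamma K}2$ with probability at least $1-8/(\gamma K)-o(1)$. Since $K$ can be arbitrarily large, the lemma follows. ■

**Completing the proof** Put

$$R=\sum_{v\in V}\big(H(M_v)+C_0\big),\qquad\Lambda=\inf_{\theta\in\Theta}\sum_{v\in V}\lambda_v(\theta).$$

Given $G$ and $S$, the law of $M_v$ is a mixture of the uniform law and laws $\mathcal D(z)$ with $z\in J$, so its density is at most $h$. Therefore $\mathbb ER=O(n')$ by (A4), and $R/n'$ is bounded in probability. By (4), $\lambda_v\ge\log(\gamma^2k_v)$, so Lemma 10 gives $\Lambda/n'\to\infty$ in probability. In particular $\Lambda>R$ with probability $1-o(1)$, and on this event Lemma 9 gives

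$$\left\|\frac{\mathcal L_{win}-\hat{\mathcal L}}{\mathcal L_{win}}\right\|_\infty\le\frac{2R}{\Lambda-R}.$$

The right side tends to zero in probability. ■

### 5.2. Proof of the failure theorem, Theorem 5

Let $D=\sum_wc_wB_w$. Define $X^{ex}=\rho/D$ if $D>0$, and $X^{ex}=\infty$ otherwise, with $g(\infty)=1$ to account for a uniform message. Give $X^{ex}$ its law conditional on the infection of $v$, that is, on the event that some $B_w=1$ or the external trial succeeds. This event has probability at least $\gamma$. By Definition 2,

$$\ell_v=\log\mathbb E\,g(X^{ex}). \tag{7}$$

Since $\Pr[X^{ex}\in[0,1]]\ge\gamma$, inequality (6) gives $|\ell_v|\le H(M_v)+C_0$, where we take $C_0\ge\log(1/\gamma)$. Hence $|\mathcal L|\le R$ and $|\mathcal L-\hat{\mathcal L}|\ge\Lambda-2R$ throughout $\Theta$. Finally, $(\Lambda-2R)/(R+n')\to\infty$ in probability. ■

Formula (M12) leaves out the empty set of infectors, which amounts to setting $g(\infty)=0$. This proof and the next are unchanged under that convention, or if the conditioning on infection is omitted.

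### 5.3. Proof of the corrected approximation, Theorem 6 and Corollary 7

Put $\delta=k^{-1/3}$. We first show that, for some $C=C(\gamma)$, each $X\in\{X^{ex},X^{win},\hat X\}$ satisfies

$$\Pr[|X-m|>\delta]\le C\delta. \tag{8}$$

Both $\rho$ and $D$ have variance at most $k/\gamma^2$, and $\mathbb ED=Z\ge\gamma^2k$. Thus $X^{win}-m$, $\hat X-m$ and

$$Y=\frac{|D-Z|+|\rho-\mu|}{Z}$$

all have second moment $O(1/k)$. If $D>0$, then $|\rho/D-m|\le Y$, because $0\le\rho/D\le1$. If $D=0$, then $Y\ge1\ge\delta$. Conditioning on infection multiplies probabilities by at most $1/\gamma$. Chebyshev's inequality now gives (8), since $1/(k\delta^2)=\delta$.

Write $x=M_v$, and let $\omega(x,\cdot)$ be the modulus of continuity of $p_{\mathcal D}(x\mid\cdot)$ on $J$. When $\delta\le\eta$, (8) implies, for every $\theta\in\Theta$,

$$|\mathbb E\,g(X)-g(m)|\le\omega(x,\delta)+C\delta e^{H(x)}.$$

All three expectations lie in $[e^{-H(x)-C_0},e^{H(x)}]$. The logarithms of any two of them therefore differ by at most

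$$e_k(x)=\min\Big\{2H(x)+C_0,\ \ 2e^{H(x)+C_0}\big(\omega(x,\delta)+C\delta e^{H(x)}\big)\Big\}.$$

When $\delta>\eta$, we use $e_k(x)=2H(x)+C_0$ instead. For each $x$ we have $e_k(x)\downarrow0$, so dominated convergence gives

$$\varepsilon(k):=2\int_0^1e_k(x)h(x)\,dx\downarrow0.$$

The conditional density of $M_v$ is at most $h$, so (5) and (7) prove Theorem 6.

Summing over vertices gives $\mathbb E[\|\mathcal L-\mathcal L_K\|_\infty\mid G,S]\le\varepsilon(K)|V|$, and Markov's inequality gives the error bound in Corollary 7. A Gaussian term takes $O(k_v)$ operations. An exact term takes $O(2^{k_v})$ operations, by recursive enumeration of the subsets of $\mathcal{NA}(v)$. This gives the running time. ■

### 5.4. Proof of the claims about the hypotheses, Proposition 8

**Compactness** Let $\mathcal D(z)$ have density proportional to $e^{-\tau x}$ on $[0,1]$, with $\tau\in\mathbb R$ chosen to give mean $z$. These densities are monotone, hence at most $1/\min(x,1-x)$. For $z\in J$ they lie between two positive constants, so (A4) holds. As $z\to0$ we have $\tau z\to1$, and so $\log p_{\mathcal D}(x\mid z)\sim-x/z$ for each fixed $x\in(0,1)$.

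Fix the observations, take $(a,b)=(1-s,s)$, and let $s\to0$. Identity (5) remains valid, with $\lambda_v=O(\log(1/s))$ and $g(y)=p_{\mathcal D}(M_v\mid s(1-s+y))$. Since $X^{win}\le1/\gamma$, we get $\ell_v^{win}\le-\Omega(1/s)$.

On the other hand, $\hat X$ lies in $[s^{-1/3},s^{-1/3}+1]$ with probability $\exp(-O(s^{-2/3}))$, and $g\ge\exp(-O(s^{-2/3}))$ on that interval. Together with $g\le e^{H(M_v)}$, this gives $|\hat\ell_v|=O(s^{-2/3})$. Thus $\hat{\mathcal L}/\mathcal L_{win}\to0$, and the relative error tends to $1$.

**The assumption on $\mathcal D$** Let $F\subset(0,1)$ be a closed, nowhere dense set of positive measure. Keep the preceding family for $z>1/4$. For $z\le1/4$, use the density proportional to $e^{-\tau x}\mathbf 1[x\notin F]$ that has mean $z$. Every one of these distributions has support $[0,1]$.

Take $\gamma=1/20$, $p=1$, one initial vertex, unit weights, $p_{net}=1/2$, $p_{ext}=0$ and true parameter $(1/2,3/4)$. All true means lie in $[3/8,7/8]$, so each $M_v$ with $v\in V$ falls in $F$ with conditional probability bounded below. Since $|V|\to\infty$ in probability, some such $M_v$ lies in $F$ with probability $1-o(1)$.

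At $\theta=(19/20,1/20)$, the bound $X^{win}\le2$ gives $ab+(1-a)X^{win}<1/4$. Hence $\ell_v^{win}=-\infty$ at that vertex. Every integral in (3) is positive, because of the range $z>1/4$. Every integral in (2) and (3) is almost surely finite, since Tonelli's theorem gives $\int_0^1p_{\mathcal D}(x\mid z)\,dz<\infty$ for almost every $x$. Thus $\mathcal L_{win}=-\infty$ while $\hat{\mathcal L}$ is finite. ■
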